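\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\hat{\mathbb{E}}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Past}{\mathcal{P}}
\newcommand{\Fut}{\mathcal{F}}
\newcommand{\Toe}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf Sharp Efficiency Bounds for Subspace Identification,\\ and an Efficient Method for Colored Inputs and Feedback}
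\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every subspace identification method (SIM) has to remove the effect of future inputs on future outputs. We determine what this step costs relative to the Cram\'er-Rao lower bound (CRLB). Let $\gamma$ be the largest correlation between the past and the future of the input (in closed loop, of the input and the innovations). We show that a canonical variate algorithm with the classical projection has asymptotic covariance at most $1/(1-\gamma^2)$ times the CRLB, for stable systems of any order, and that this factor is sharp. Running the algorithm $k$ more times, each time subtracting the future inputs with the latest model, reduces the factor to at most $1+\gamma^{4k+2}/(1-\gamma^2)$. This yields an asymptotically efficient SIM for MIMO systems with colored inputs, in open or closed loop, together with a finite sample bound. Enforcing causality row by row, as in PARSIM, has no such guarantee. It gains nothing to first order if the input is Markov, and for every other rational input spectrum its loss of efficiency is unbounded, whatever the weighting matrices.
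\end{abstract}

\section{Introduction}

Subspace identification methods (SIMs) obtain a state-space model from linear regressions and a singular value decomposition (SVD), without a canonical form or a nonlinear search \cite{Larimore,VODM,Qin}. How much accuracy they give up in exchange is an old question. Without inputs, canonical variate analysis (CVA) is asymptotically equivalent to maximum likelihood \cite{Bauer}, and with white inputs its weighting is optimal \cite{BauerLjung}. Colored inputs are harder. Chiuso and Picci traced the poor performance of SIMs to near collinearity of the state and the future inputs, and derived variance formulas that display this effect \cite{CPill,CPvar}. Optimized predictor-based methods are no worse than CVA \cite{ChiusoCCA}, but they do not reach the Cram\'er-Rao lower bound (CRLB) in general \cite{ChiusoVAR}. The bound can be reached by leaving the SVD framework, either through a Newton step on the likelihood or through weighted null space fitting in an admissible canonical form \cite{WNSF}. Whether a SIM can be efficient in the presence of inputs is listed as open in \cite{He24,WLS,WNSF}.

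Finite sample theory has meanwhile established the rate $1/\sqrt N$, up to logarithms, for the Ho-Kalman algorithm \cite{Oymak}, for a stochastic SIM \cite{Tsiamis}, and for SIMs with inputs \cite{He24,He25}. Our starting point is the analysis of He, Ziemann, Rojas and Hjalmarsson \cite{He24}. They single out the treatment of the future inputs as the critical step. The classical projection fits a non-causal model, so they work with PARSIM \cite{PARSIM}, which fits a bank of causal ARX models and is credited with a smaller variance. Their bounds are not tight enough to rank the two methods or to compare either with the CRLB, and they ask for such a comparison.

We carry out this comparison. The answer is governed by one number, the largest correlation $\gamma\in[0,1)$ between the past and the future of the signals that drive the system.
\begin{enumerate}
\item \emph{An efficient SIM.} We repeat a CVA algorithm, subtracting the future inputs with the previous model. After $k$ repetitions the asymptotic covariance of the whole model is at most $1+\gamma^{4k+2}/(1-\gamma^2)$ times the CRLB. Letting $k\to\infty$, however slowly, gives an efficient estimator for MIMO systems with colored inputs, with or without feedback (Theorem~\ref{thm:main}).
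\item \emph{The price of the projection.} The case $k=0$ shows that the classical projection costs at most a factor $1/(1-\gamma^2)$, regardless of the order, the poles and the conditioning of the system. We find the exact worst-case factor for every $k$ and $\gamma$ (Theorem~\ref{thm:sharp}).
\item \emph{The price of row-wise causality.} If the input is Markov, PARSIM and the projection agree to first order. For any other rational input spectrum, there are systems of fixed dimensions on which PARSIM is worse than the projection by an arbitrarily large factor (Theorem~\ref{thm:parsim}).
\end{enumerate}

Subtracting an estimate of the effect of future inputs is not a new idea. It appears with a previous state-space model in \cite{PSD}, and with an ARX model in \cite{Shi,Jansson}. The all-pass completion used below is standard in $H_2$ approximation \cite{Olivi}, and coordinates transversal to the similarity class are used in \cite{DDLC}. What we add is the observation that, in suitable coordinates, the gradient of the predictor splits into a past part and a future part, and that one pass of CVA is a block Gauss-Seidel sweep for this splitting.

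Section~\ref{sec:pre} gives the setting and the algorithm. Section~\ref{sec:pass} analyzes one pass, Section~\ref{sec:eff} proves the efficiency bounds, and Section~\ref{sec:parsim} treats PARSIM. Section~\ref{sec:disc} discusses the limits of the results.

\emph{Notations:} $\norm{X}$ is the spectral norm, $\rho(X)$ the spectral radius, and $\preccurlyeq$ the semidefinite order. Sample means are written $\EN[a_t]=N^{-1}\sum_{t=1}^Na_t$, and $\Sigma_a=\E[a_ta_t^\top]$. The forward shift is $q$. For a causal filter $F(q)=\sum_{i\ge0}F_iq^{-i}$, its adjoint is $F^*(q)=\sum_{i\ge0}F_i^\top q^i$, and $\Toe(F)$ is the lower-triangular block Toeplitz matrix of $F_0,\dots,F_{f-1}$. For a block column $X$, the matrices $X^\up$ and $X^\dn$ are $X$ without its last and without its first block. Blocks are numbered from $0$.

\section{Preliminaries}\label{sec:pre}

\subsection{Model and Assumptions}

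The data come from the stationary solution of
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$ and $y_t\in\mathbb R^{n_y}$. Put $v_t=[u_t^\top\ e_t^\top]^\top$, $A_c=A-KC$ and
\[
G=C(qI-A)^{-1}B,\qquad H=I+C(qI-A)^{-1}K,\qquad Q=C(qI-A_c)^{-1}.
\]
We will use the identities
\begin{equation}\label{eq:HQ}
H^{-1}=I-QK,\qquad H^{-1}C(qI-A)^{-1}=Q.
\end{equation}

\begin{assumption}\label{as:1}
\begin{enumerate}
\item[]
\item $\rho(A)<1$ and $\rho(A_c)<1$. The pair $(A,[B\ K])$ is controllable, $(A,C)$ is observable, and $n$ is known.
\item The process $v$ is zero-mean, stationary and Gaussian. Its spectral density is rational, and is bounded and positive definite on the unit circle.
\item $e_t\sim\mathcal N(0,\Omega)$ is independent of $\{v_s:s<t\}$. The matrix $\Omega$ is unknown.
\item The horizons are $f=p=\lceil\beta\log N\rceil$, where $\beta\log(1/r)\ge1$ for some $r$ with $\max\{\rho(A),\rho(A_c)\}<r<1$.
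\end{enumerate}
\end{assumption}

Assumption~\ref{as:1} is in force throughout. It allows feedback. We speak of \emph{open loop} when $u$ and $e$ are independent.

Let $\Past$ and $\Fut$ be the closed linear spans of the entries of $\{v_s:s<0\}$ and $\{v_s:s\ge0\}$. We identify an element $h$ of $\Past+\Fut$ with the stationary process $h_t$ obtained by shifting it. Following \cite{HS}, define
\begin{equation}\label{eq:gamma}
\gamma=\sup\{\E[ab]:a\in\Past,\ b\in\Fut,\ \E a^2=\E b^2=1\}.
\end{equation}
If the spectral density lies between $\lambda_-I$ and $\lambda_+I$, then $\E(a+b)^2\le(\lambda_+/\lambda_-)\E(a-b)^2$. Hence $\gamma\le(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)<1$. In open loop, $v$ may be replaced by $u$ in \eqref{eq:gamma}, so $\gamma$ depends only on the input. It is $0$ for a white input, and $|\phi|$ for a scalar AR(1) input with coefficient $\phi$.

Each $h\in\Past+\Fut$ has a unique square-summable expansion in $v$. Let $\Pi_-h\in\Past$ and $\Pi_+h\in\Fut$ be the two halves of this expansion. By \eqref{eq:gamma},
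\begin{equation}\label{eq:angle}
(1-\gamma^2)\,\E(\Pi_-h)^2\le\E h^2 .
\end{equation}

\subsection{A Recap of the Regression Step}

Let $z_t$ stack the outputs and inputs at times $t-p,\dots,t-1$. Let $y_t^+$ stack $y_t,\dots,y_{t+f-1}$, and define $u_t^+$ and $e_t^+$ likewise. We observe $(u_t,y_t)$ for $1-2p\le t\le N+f-1$. Iterating \eqref{eq:sys} gives
\begin{equation}\label{eq:ext}
y_t^+=\Gamma x_t+G_fu_t^++H_fe_t^+,\qquad x_t=Lz_t+A_c^px_{t-p}.
\end{equation}
Here $\Gamma$ stacks $C,CA,\dots,CA^{f-1}$, $G_f=\Toe(G)$, $H_f=\Toe(H)$, and $L$ has the blocks $A_c^jK$ and $A_c^jB$ for $j<p$. A SIM begins with an estimate $\hat M$ of $\Gamma L$. We consider three choices.
\begin{itemize}
\item \emph{Projection} (open loop). Regress $y_t^+$ on $(z_t,u_t^+)$, and let $\hat M$ be the coefficient of $z_t$. Let $\hat\Sigma$ be the sample covariance of the residual of $z_t$ regressed on $u_t^+$.
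\item \emph{PARSIM} (open loop). For $i=0,\dots,f-1$, regress $y_{t+i}$ on $(z_t,u_t,\dots,u_{t+i})$. The coefficient of $z_t$ is block row $i$ of $\hat M$.
\item \emph{Subtraction.} Given an estimate $\hat G$ of $G$, regress $y_t^+-\Toe(\hat G)u_t^+$ on $z_t$. Let $\hat M$ be the coefficient, and let $\hat\Sigma=\EN[z_tz_t^\top]$.
\end{itemize}
We also use the ARX fit $\hat\Phi=\EN[y_tz_t^\top]\EN[z_tz_t^\top]^{-1}$ and its residual $\hat e_t=y_t-\hat\Phi z_t$. Write $\hat\Phi z_t=\hat\Phi_y(q)y_t+\hat\Phi_u(q)u_t$, and put $\hat G_{\rm ARX}=(I-\hat\Phi_y)^{-1}\hat\Phi_u$.

\subsection{The Algorithm}

One \emph{pass} consists of four steps.
\begin{enumerate}
\item \emph{Regression.} Compute $\hat M$ and $\hat\Sigma$ by projection or by subtraction. Let $\hat S$ be the sample covariance of the residual of the regression that gave $\hat M$.
\item \emph{SVD.} With the CVA weights $W_1=\hat S^{-1/2}$ and $W_2=\hat\Sigma^{1/2}$, let $\hat U_1\hat\Lambda_1\hat V_1^\top$ be the rank-$n$ truncated SVD of $W_1\hat MW_2$. Put $\hat\Gamma=W_1^{-1}\hat U_1\hat\Lambda_1^{1/2}$.
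\item \emph{Shift invariance.} Let $\hat S_\up$ be $\hat S$ without its last block row and column. Let $\hat C$ be the first block of $\hat\Gamma$, and put
\[
\hat A=\hat\Gamma^\sharp\hat\Gamma^\dn,\qquad \hat\Gamma^\sharp=(\hat\Gamma^{\up\top}\hat S_\up^{-1}\hat\Gamma^\up)^{-1}\hat\Gamma^{\up\top}\hat S_\up^{-1}.
\]
\item \emph{Least squares for $B$ and $K$.} Let $\hat S_0$ be the first block column of $\hat S$, let $\hat\Omega$ be its first block, and put $K_0=\hat\Gamma^\sharp\hat S_0^\dn\hat\Omega^{-1}$. With $\hat Q=\sum_{j=1}^p\hat C(\hat A-K_0\hat C)^{j-1}q^{-j}$, solve the linear problem
\begin{equation}\label{eq:BK}
(\hat B,\hat K)=\arg\min_{B',K'}\EN\big\lVert\hat\Omega^{-1/2}\big(y_t-\hat Q\,[K_0y_t+B'u_t+(K'-K_0)\hat e_t]\big)\big\rVert^2.
\end{equation}
\end{enumerate}
\emph{Pass $0$} uses either the projection (in open loop) or subtraction of $\hat G_{\rm ARX}$ (in open or closed loop). \emph{Pass $k\ge1$} uses subtraction of $\hat C(qI-\hat A)^{-1}\hat B$ from pass $k-1$. At no point is $(A,C)$ parameterized.

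\subsection{Problem and Roadmap Ahead}

Let $\theta$ be any smooth local coordinates for minimal systems of order $n$ modulo similarity, with the true system at $\theta=0$. Let $\psi_t$ be the Jacobian at $0$ of the steady-state one-step predictor of $y_t$, and put
\[
J=\E[\psi_t^\top\Omega^{-1}\psi_t],\qquad s=\EN[\psi_t^\top\Omega^{-1}e_t],\qquad\theta^\star=J^{-1}s.
\]
Then $J^{-1}$ is the asymptotic CRLB, and $\theta^\star$ is the leading term of the maximum likelihood estimate \cite[Ch.~9]{Ljung}. If an estimator has asymptotic covariance $P$, we call $\lambda_{\max}(JP)$ its \emph{loss}. This is the largest ratio of asymptotic variance to CRLB over all smooth scalar functions of the system, and it does not depend on the coordinates.

Our goal is to bound the loss of the estimate $\hat\theta_k$ of pass $k$, and its distance to $\theta^\star$. We first choose coordinates in which $J$ has two blocks whose correlation is at most $\gamma$. We then show that Steps 1--3 with the previous model solve the first block of the equation $J\theta=s$, and that Step 4 solves the second, up to quadratic remainders.

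\section{Finite Sample Analysis of One Pass}\label{sec:pass}

The algorithm is equivariant under invertible linear maps of $y$. Changing the basis of the range of $\hat\Gamma$ changes its output only by a similarity. We may therefore assume that $\Omega=I$, and choose the state basis in which the observability Gramian of $(A_c,C)$ is the identity:
\[
A_c^\top A_c+C^\top C=I.
\]

\subsection{Past and Future in the Fisher Information}

Choose $B_\perp$ and $D_\perp$ so that $U$ below is orthogonal, and define
\[
U=\begin{bmatrix}A_c&B_\perp\\C&D_\perp\end{bmatrix},\qquad\Theta=D_\perp+QB_\perp=\sum_{i\ge0}\Theta_iq^{-i}.
\]
Since $U$ is orthogonal, the $n_y\times n_y$ filter $\Theta$ is unitary on the unit circle. Thus $\Theta$ and $\Theta^*$ are mutually inverse isometries of $(\Past+\Fut)^{n_y}$. To $\theta=(\Delta,\Xi)$, where $\Delta\in\mathbb R^{n_y\times n}$ and $\Xi=[\Xi_u\ \Xi_e]\in\mathbb R^{n\times(n_u+n_y)}$, we associate the system
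\begin{equation}\label{eq:chart}
\big(A+(B_\perp+KD_\perp)\Delta,\ \ B+\Xi_u,\ \ C+D_\perp\Delta,\ \ K+\Xi_e\big).
\end{equation}
We partition $J$ and $s$ accordingly, using the Frobenius inner product on both blocks.

\begin{lemma}\label{lem:info}
The map \eqref{eq:chart} defines local coordinates, and $\Delta$ alone gives local coordinates for $(A,C)$ modulo similarity. Moreover,
\begin{align}
\psi_t\theta&=\Theta\Delta x_t+Q\,\Xi v_t,\label{eq:psi}\\
\Theta^*\psi_t\theta&=\Delta x_t+\Psi_t(\Xi),\qquad\Psi_t(\Xi)=\sum_{l\ge0}B_\perp^\top(A_c^\top)^l\,\Xi v_{t+l}.\label{eq:split}
\end{align}
Consequently $J_{11}\Delta=\Delta\Sigma_x$, $J_{12}\Xi=\E[\Psi_t(\Xi)x_t^\top]$, $J\succ0$, and
\begin{equation}\label{eq:J}
J_{12}J_{22}^{-1}J_{21}\preccurlyeq\gamma^2J_{11}.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the predictor recursion in a direction $(\dot A,\dot B,\dot C,\dot K)$ gives, in any state basis,
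\begin{equation}\label{eq:grad}
\dot y_t=\dot Cx_t+Q\,[(\dot A-K\dot C)x_t+\dot Bu_t+\dot Ke_t].
\end{equation}
Along \eqref{eq:chart} we have $\dot A-K\dot C=B_\perp\Delta$ and $\dot C=D_\perp\Delta$, which proves \eqref{eq:psi}. These directions satisfy $A_c^\top(\dot A-K\dot C)+C^\top\dot C=0$. For a similarity direction $\dot A=XA-AX$, $\dot C=-CX$, the same expression equals $A_c^\top XA-X$, which vanishes only for $X=0$ by stability. So the two families of directions $(\dot A,\dot C)$ are independent, and their dimensions add up to $n^2+nn_y$. The inverse function theorem gives the first claim.

The coefficient of $\Xi v_{t+l}$ in $\Theta^*Q\,\Xi v_t$ is $\sum_{i\ge\max(0,l+1)}\Theta_i^\top CA_c^{i-1-l}$. Recall that $\Theta_i=CA_c^{i-1}B_\perp$ for $i\ge1$ and that $\sum_{j\ge0}(A_c^\top)^jC^\top CA_c^j=I$. For $l\ge0$ the coefficient is therefore $B_\perp^\top(A_c^\top)^l$. For $l<0$ it is $(D_\perp^\top C+B_\perp^\top A_c)A_c^{-1-l}=0$. This proves \eqref{eq:split}.

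It follows that the quadratic form of $J$ is $\E\norm{\Delta x_0+\Psi_0(\Xi)}^2$. Both diagonal blocks are positive definite, by minimality and positivity of the spectrum. The entries of $\Delta x_0$ lie in $\Past$ and those of $\Psi_0(\Xi)$ lie in $\Fut$. Hence \eqref{eq:gamma} and the Cauchy-Schwarz inequality give \eqref{eq:J}, and $J\succ0$ because $\gamma<1$.
\end{proof}

\subsection{Persistence of Excitation and Remainder Terms}

Fix $\delta\in(0,1)$ and $N\ge3$, and put $\eps=N^{-1/2}$ and $\ell=\log(N/\delta)$. The letter $c$ denotes constants that depend only on the system, the law of $v$, $\beta$ and the coordinates. Let $\omega_t$ collect $x_t$, $v_t$ and the state of the filter \eqref{eq:psi} that generates $\psi_t$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, we have $\norm{\omega_t}\le c\ell$ for $-4p\le t\le N+4p$, and
\[
\norm{\EN[\omega_{t+i}\omega_{t+j}^\top]-\E[\omega_{t+i}\omega_{t+j}^\top]}\le c\ell\eps\qquad\text{for }|i|,|j|\le3p.
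\]
\end{lemma}

\begin{proof}
The Gaussian process $\omega$ has a bounded spectral density. So each entry of the sample covariance is a quadratic form in a standard Gaussian vector, with a matrix $X$ such that $\norm X\le c/N$ and $\norm X_F\le c/\sqrt N$. By the Hanson-Wright inequality \cite{RV}, such a form deviates from its mean by more than $c(\sqrt\tau\norm X_F+\tau\norm X)$ with probability at most $2e^{-\tau}$. Take $\tau=c\ell$, use Gaussian tails for $\omega_t$, and apply a union bound.
\end{proof}

All remainder estimates below are deterministic on this event. We write $X=\Ot(a)$ if $\norm X\le c\ell^ca$ there whenever $N\ge c\ell^c$. The letter $\eta$ denotes a number with $\eps\le\eta\le1/(c\ell^c)$, for a sufficiently large $c$, and constants never depend on $\eta$. All dimensions are $\Oo(\ell)$. We use four consequences.
\begin{itemize}
\item[(R1)] Let $a_t$ and $b_t$ be linear in $\{\omega_{t+i}:|i|\le3p\}$, with possibly data-dependent coefficients of sizes $\Ot(a)$ and $\Ot(b)$. Then $\EN[a_tb_t^\top]=\E[a_tb_t^\top]+\Ot(ab\eps)$. In such expressions $\E$ treats the coefficients as constants.
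\item[(R2)] Shifting the summation index in this sample mean by at most $p$ changes it by $\Ot(ab\eps^2)$.
\item[(R3)] Since $r^p\le\eps^2$, a fixed filter whose poles are eigenvalues of $A$ or $A_c$ has a tail of size $\Oo(\eps^2)$ beyond lag $p-2$. Also $\norm{X^j}\le cr^j$ for all $X$ near $A$ or $A_c$.
\item[(R4)] The spectral density of $(y,u)$ is bounded and positive definite. So the eigenvalues of the covariance of $(z_t,u_t^+)$ lie in $[1/c,c]$, and by (R1) the same holds for its sample version. Moreover $\norm{H_f^{\pm1}}\le c$, and the $n$ singular values of $\Gamma$ and of $L$ lie in $[1/c,c]$.
\end{itemize}

\subsection{Weighted SVD and Realization}

We state the next lemma for general weights, for use in Section~\ref{sec:parsim}.

\begin{lemma}\label{lem:svd}
Suppose that $\tilde M=\hat M-\Gamma L=\Ot(\eta)$, that $W_1^{\pm1}=\Ot(1)$, and that $W_2W_2^\top=R+\Ot(\eta)$ for a deterministic $R\succ0$ with $R^{\pm1}=\Ot(1)$. Then $\hat\Gamma$ has the same range as $\Gamma+\tilde\Gamma$, where
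\[
\tilde\Gamma=\tilde MV+\Ot(\eta^2),\qquad V=RL^\top(LRL^\top)^{-1}.
\]
\end{lemma}

\begin{proof}
The matrix $W_1\Gamma LW_2$ has rank $n$, and its $n$-th singular value is at least $1/(c\ell^c)$. By Wedin's theorem \cite{Wedin}, a small perturbation moves the projector onto its leading right singular space by at most a constant times the norm of the perturbation divided by this singular value. Hence $\hat\Pi=\hat V_1\hat V_1^\top$ is within $\Ot(\eta)$ of the projector onto the range of $W_2^\top L^\top$. Therefore
\[
\hat V:=W_2\hat\Pi W_2^\top L^\top(LW_2\hat\Pi W_2^\top L^\top)^{-1}=V+\Ot(\eta),\qquad L\hat V=I.
\]
The range of $\hat\Gamma$ is that of $\hat MW_2\hat\Pi$. It contains the range of $\hat M\hat V=\Gamma+\tilde M\hat V$, which has rank $n$.
\end{proof}

Let $\Gamma_\perp$ stack $\Theta_0,\dots,\Theta_{f-1}$.

\begin{lemma}\label{lem:real}
Suppose that $\hat\Gamma$ has the range of $\Gamma+\tilde\Gamma$ with $\tilde\Gamma=\Ot(\eta)$, and that $\hat S=H_fH_f^\top+\Ot(\eta)$. Then Steps 3 and 4 return a system with coordinates
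\begin{align}
\hat\Delta&=\Gamma_\perp^\top H_f^{-1}\tilde\Gamma+\Ot(\eta^2),\label{eq:Dhat}\\
\hat\Xi&=J_{22}^{-1}(s_2-J_{21}\hat\Delta)+\Ot(\eta^2).\label{eq:Xhat}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:HQ}, $\Gamma_c=H_f^{-1}\Gamma$ is the observability matrix of $(A_c,C)$. By (R3) and the orthogonality of $U$, we have $\Gamma_c^\top\Gamma_c=I+\Oo(\eps^2)$ and $\Gamma_\perp^\top\Gamma_c=\Oo(\eps^2)$. Put $Y=H_f^{-1}\tilde\Gamma$. Multiplying $\Gamma+\tilde\Gamma$ on the right by a matrix $I+\Ot(\eta)$, we can arrange that $\Gamma_c^\top Y=0$. This changes $\Gamma_\perp^\top Y$ by $\Ot(\eta^2)$. We work in the resulting basis, so that $\hat\Gamma=\Gamma+H_fY$ and $\hat C-C=Y_0$.

The Toeplitz structure of $H_f$ gives $\tilde\Gamma^\up=H_{f-1}Y^\up$ and $\tilde\Gamma^\dn=\Gamma^\up KY_0+H_{f-1}Y^\dn$, where $H_{f-1}$ is $H_f$ without its last block row and column. Also $\hat\Gamma^\sharp=\Gamma_c^{\up\top}H_{f-1}^{-1}+\Ot(\eta)$, and $\Gamma_c^{\up\top}Y^\up=\Ot(\eps^2)$ by (R3). Since $\Gamma^\dn=\Gamma^\up A$,
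\[
\hat A-A=\hat\Gamma^\sharp(\tilde\Gamma^\dn-\tilde\Gamma^\up A)=KY_0+X+\Ot(\eta^2),\qquad X=\Gamma_c^{\up\top}Y^\dn .
\]
From $\Gamma_c^\dn=\Gamma_c^\up A_c$ and $\Gamma_\perp^\dn=\Gamma_c^\up B_\perp$ we get
\[
U^\top\begin{bmatrix}X\\Y_0\end{bmatrix}=\begin{bmatrix}\Gamma_c^\top Y\\\Gamma_\perp^\top Y\end{bmatrix}=\begin{bmatrix}0\\\Gamma_\perp^\top Y\end{bmatrix}.
\]
Hence $X=B_\perp\Gamma_\perp^\top Y$ and $Y_0=D_\perp\Gamma_\perp^\top Y$. So $(\hat A,\hat C)$ is within $\Ot(\eta^2)$ of the pair in \eqref{eq:chart} with $\Delta=\Gamma_\perp^\top Y$. By Lemma~\ref{lem:info}, a change of basis $I+\Ot(\eta^2)$ puts it exactly in that form, and \eqref{eq:Dhat} follows.

We analyze Step 4 in this basis. As $\hat\Omega=I+\Ot(\eta)$ and $\hat S_0^\dn=\Gamma^\up K+\Ot(\eta)$, we have $K_0=K+\Ot(\eta)$. By (R1), (R3) and (R4), $\hat\Phi-CL=\Ot(\eps)$, so $\hat e_t-e_t$ has coefficients $\Ot(\eps)$. Put $A_0=\hat A-K_0\hat C$ and $E=\hat A-A-K_0(\hat C-C)$, so that $E=B_\perp\hat\Delta+\Ot(\eta^2)$. The true state satisfies exactly
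\[
x_{t+1}=A_0x_t+K_0y_t+Bu_t+(K-K_0)e_t-Ex_t.
\]
Iterate this $p$ times, and let $\hat v_t$ stack $u_t$ and $\hat e_t$. The residual in \eqref{eq:BK} at $[B'\ K']=[B\ K]+\Xi$ is then
\[
e_t-D_\perp\hat\Delta x_t-\hat Q\,[Ex_t+(K-K_0)(\hat e_t-e_t)]+\hat CA_0^px_{t-p}-\hat Q\,\Xi\hat v_t .
\]
This is $e_t-\Theta\hat\Delta x_t-\hat Q\,\Xi\hat v_t$ plus a term with coefficients $\Ot(\eta^2)$ that does not depend on $\Xi$. The regressor $\Xi\mapsto\hat Q\,\Xi\hat v_t$ differs from $\Xi\mapsto Q\,\Xi v_t$ by coefficients $\Ot(\eta)$, which act only on variables uncorrelated with $e_t$. By (R1) and \eqref{eq:psi}, the normal equations are $(J_{22}+\Ot(\eta))\hat\Xi=s_2-J_{21}\hat\Delta+\Ot(\eta^2)$. This gives \eqref{eq:Xhat}.
\end{proof}

\subsection{The Subtraction Step}

\begin{lemma}\label{lem:sub}
Suppose that $H_f^{-1}\Toe(\hat G-G)=\Toe(F)+\Ot(\eta^2)$ for a causal filter $F$ with $\sum_i\norm{F_i}=\Ot(\eta)$. Then the pass that subtracts $\hat G$ satisfies \eqref{eq:Xhat} and
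\begin{equation}\label{eq:sub}
\hat\Delta\Sigma_x=s_1-\E[(\Pi_+\Theta^*Fu)_t\,x_t^\top]+\Ot(\eta^2).
\end{equation}
In particular, if $\hat G$ comes from a system with coordinates $(\Delta,\Xi)$ of norm at most $\eta$, then
\begin{equation}\label{eq:GS}
\hat\Delta=J_{11}^{-1}(s_1-J_{12}\Xi)+\Ot(\eta^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $m_t=e_t^+-\Toe(F)u_t^+$. By \eqref{eq:ext}, $\tilde M=H_f\EN[m_tz_t^\top]\hat\Sigma^{-1}+\Ot(\eta^2)$. Since $e_t^+$ is uncorrelated with $z_t$, also under feedback, $\tilde M=\Ot(\eta)$ and $\hat S=H_fH_f^\top+\Ot(\eta)$. Apply Lemma~\ref{lem:svd} with $R=\Sigma_z$, then Lemma~\ref{lem:real}, and replace $Lz_t$ by $x_t$ using (R3). This gives
\[
\hat\Delta\Sigma_x=\Gamma_\perp^\top\EN[e_t^+x_t^\top]-\Gamma_\perp^\top\Toe(F)\,\E[u_t^+x_t^\top]+\Ot(\eta^2).
\]
By \eqref{eq:psi}, $s_1=\sum_{i\ge0}\Theta_i^\top\EN[e_tx_{t-i}^\top]$. This is the first term up to $\Ot(\eps^2)$, by (R2) and (R3). Next, $(\Pi_+\Theta^*Fu)_t=\sum_{i\ge0}\Theta_i^\top\sum_{l=0}^iF_{i-l}u_{t+l}$. The terms with $i<f$ sum to $\Gamma_\perp^\top\Toe(F)u_t^+$, and the others are negligible by (R3). This proves \eqref{eq:sub}.

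If $\hat G$ comes from $(\Delta,\Xi)$, a Taylor expansion and \eqref{eq:HQ} show that the hypothesis holds with
\[
F=H^{-1}\dot G=\Theta\Delta(qI-A)^{-1}B+Q\,\Xi_u .
\]
By \eqref{eq:split}, $\Theta^*Fu_t=\Delta(qI-A)^{-1}Bu_t+\Psi_t([\Xi_u\ 0])$. The first term is strictly causal, so $\Pi_+$ removes it. Finally, $\Psi_t([0\ \Xi_e])$ is uncorrelated with $x_t$. The expectation in \eqref{eq:sub} is therefore $J_{12}\Xi$.
\end{proof}

Note that $\Delta$ is absent from the right side of \eqref{eq:GS}: in these coordinates, the SVD step forgets the previous error in $(A,C)$.

\subsection{The Initial Pass}

Call a stationary linear filter $g$ of $v$ \emph{admissible} if $g_t$ involves only $\{v_s:s<t\}$ or, in open loop, only these variables and the inputs. Then $g_t^\top e_t$ is a stationary ergodic martingale difference. (In open loop, put all inputs in the initial $\sigma$-field.) For admissible $g$ and $h$ we thus have
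\begin{equation}\label{eq:iso}
N\Cov\big(\EN[g_t^\top e_t],\EN[h_t^\top e_t]\big)=\E[g_t^\top h_t].
\end{equation}
Square-integrable stationary ergodic martingale differences obey the central limit theorem \cite{Billingsley}. By \eqref{eq:iso}, the limit law of $\sqrt N\,\EN[g_t^\top e_t]$ is unchanged if $g$ is replaced by admissible filters $g^N$ that converge to it in mean square.

\begin{lemma}\label{lem:start}
Both versions of pass $0$ satisfy $\hat\Delta_0=\Ot(\eps)$, and \eqref{eq:Xhat} with $\eta=\eps$. For each fixed $a\in\mathbb R^{n_y\times n}$ there are deterministic admissible filters $g^N\to g$ such that
\[
\tr(a\Sigma_x\hat\Delta_0^\top)=\EN[g_t^{N\top}e_t]+\Ot(\eps^2)
\]
and, for all $\theta=(\Delta,\Xi)$,
\begin{equation}\label{eq:start}
\E\norm{g_t}^2\le\frac{\tr(a\Sigma_xa^\top)}{1-\gamma^2},\qquad\E[g_t^\top\psi_t\theta]=\tr(a\Sigma_x\Delta^\top).
\end{equation}
\end{lemma}

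\begin{proof}
\emph{Projection.} Let $z_t^c=z_t-\E[z_t\mid u_t^+]$ and $x_t^c=x_t-\E[x_t\mid u_t^+]$. In open loop, $e_t^+$ is uncorrelated with $(z_t,u_t^+)$. So the partitioned regression formula and (R1) give
\[
\tilde M=H_f\EN[e_t^+z_t^{c\top}]\Sigma_{z^c}^{-1}+\Ot(\eps^2),\qquad\hat S=H_fH_f^\top+\Ot(\eps).
\]
Lemmas~\ref{lem:svd} and~\ref{lem:real}, with $R=\Sigma_{z^c}$, yield $\hat\Delta_0=\Gamma_\perp^\top\EN[e_t^+x_t^{c\top}]\Sigma_{x^c}^{-1}+\Ot(\eps^2)$. By (R2) we can take $g_t^N=\sum_{i<f}\Theta_ia\Sigma_x\Sigma_{x^c}^{-1}x_{t-i}^c$.

As $f\to\infty$, $x_t^c$ converges in mean square to $\bar x_t=x_t-\E[x_t\mid u_s,\,s\ge t]$. By \eqref{eq:angle}, $\Sigma_{\bar x}\succcurlyeq(1-\gamma^2)\Sigma_x$. Thus $g_t=\Theta a\Sigma_x\Sigma_{\bar x}^{-1}\bar x_t$ and
\begin{equation}\label{eq:projvar}
\E\norm{g_t}^2=\tr(a\Sigma_x\Sigma_{\bar x}^{-1}\Sigma_xa^\top).
\end{equation}
This gives the inequality in \eqref{eq:start}. The equality follows from \eqref{eq:split}, because $\bar x_t$ is uncorrelated with $\Psi_t(\Xi)$ and $\E[\bar x_tx_t^\top]=\Sigma_{\bar x}$.

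\emph{ARX subtraction.} Let $\tilde\Phi=\hat\Phi-CL$, split into $\tilde\Phi_y$ and $\tilde\Phi_u$ like $\hat\Phi$, and put
\[
\tilde y_t=\tilde\Phi z_t=Fu_t+\tilde\Phi_yHe_t,\qquad F=\tilde\Phi_u+\tilde\Phi_yG.
\]
The blocks of $CL$ are the first $p$ Markov parameters of $I-H^{-1}$ and $H^{-1}G$. Hence $\Toe(I-\hat\Phi_y)\Toe(\hat G_{\rm ARX}-G)=\Toe(F)$ and $\Toe(I-\hat\Phi_y)=H_f^{-1}+\Ot(\eps)$. So Lemma~\ref{lem:sub} applies with this $F$ and $\eta=\eps$. The ARX normal equations and (R1) give
\begin{equation}\label{eq:arx}
\EN[e_tz_t^\top]=\E[\tilde y_tz_t^\top]+\Ot(\eps^2).
\end{equation}
The process $\Theta ax_t$ is a strictly causal filter of $(y,u)$ whose poles are eigenvalues of $A_c$. By (R3), it is a bounded linear function of $z_t$ plus $\Oo(\eps^2)\omega_{t-p}$. Therefore \eqref{eq:arx} gives
\[
\tr(as_1^\top)=\EN[(\Theta ax_t)^\top e_t]=\E[(ax_t)^\top\Theta^*\tilde y_t]+\Ot(\eps^2).
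\]
In \eqref{eq:sub} we may replace $Fu$ by $\tilde y$, since future innovations are uncorrelated with $x_t$. Subtracting the two terms of \eqref{eq:sub}, we obtain
\[
\tr(a\Sigma_x\hat\Delta_0^\top)=\mathcal L(\tilde y)+\Ot(\eps^2),\qquad\mathcal L(h)=\E[(ax_0)^\top\Pi_-\Theta^*h].
\]
By \eqref{eq:angle}, the linear functional $\mathcal L$ on $\Past^{n_y}$ has squared norm at most $\tr(a\Sigma_xa^\top)/(1-\gamma^2)$. By \eqref{eq:split}, $\mathcal L(\psi\theta)=\tr(a\Sigma_x\Delta^\top)$. Its Riesz representative $g\in\Past^{n_y}$ thus satisfies \eqref{eq:start}.

Put $g_t^N=\E[g_t\mid z_t]$, which has bounded coefficients by (R4). Then \eqref{eq:arx} gives $\mathcal L(\tilde y)=\E[g_t^{N\top}\tilde y_t]=\EN[g_t^{N\top}e_t]+\Ot(\eps^2)$. Finally $g^N\to g$, because the past of $(y,u)$ spans $\Past$.
\end{proof}

\section{Efficiency of the Iterated Method}\label{sec:eff}

\subsection{Overall Bound}

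With the convention $0^0=1$, define
\begin{equation}\label{eq:Lambda}
\Lambda_k(\gamma)=1+\frac{(2k)^{2k}}{(2k+1)^{2k+1}}\cdot\frac{\gamma^{4k+2}}{1-\gamma^2}.
\end{equation}
In particular, $\Lambda_0(\gamma)=1/(1-\gamma^2)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold. Start with the projection in open loop, or with ARX subtraction in open or closed loop.
\begin{enumerate}
\item[(a)] There is a constant $c$, independent of $N$, $\delta$ and $k$, with the following property. If $N\ge c\log^c(N/\delta)$, then with probability at least $1-\delta$ all passes are well defined and
\[
\norm{\hat\theta_k-\theta^\star}\le c\log^c(N/\delta)\Big(\frac{\gamma^{2k}}{\sqrt N}+\frac1N\Big)\qquad\text{for all }k\ge0.
\]
\item[(b)] For each fixed $k\ge0$, $\sqrt N\hat\theta_k$ converges in law to $\mathcal N(0,P_k)$, where
\[
J^{-1}\preccurlyeq P_k\preccurlyeq\Lambda_k(\gamma)\,J^{-1}.
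\]
\item[(c)] For every sequence $k_N\to\infty$, $\sqrt N(\hat\theta_{k_N}-\theta^\star)\to0$ in probability. Hence $\sqrt N\hat\theta_{k_N}$ converges in law to $\mathcal N(0,J^{-1})$, and the method is asymptotically efficient.
\end{enumerate}
\end{theorem}

\begin{proof}
A smooth change of coordinates acts linearly on estimates of size $\Ot(\eps)$, up to $\Ot(\eps^2)$. So it suffices to use \eqref{eq:chart}. Write $\Delta$ as a vector in a basis in which $J_{11}=I$, and put
\[
T=J_{12}J_{22}^{-1}J_{21},\qquad Z=\begin{bmatrix}I\\-J_{22}^{-1}J_{21}\end{bmatrix}.
\]
Then $0\preccurlyeq T\preccurlyeq\gamma^2I$ by \eqref{eq:J}, $Z^\top JZ=I-T$, and $(J^{-1})_{11}=(I-T)^{-1}$. The blocks of $\theta^\star$ satisfy $\Delta^\star=s_1-J_{12}\Xi^\star$ and $\Xi^\star=J_{22}^{-1}(s_2-J_{21}\Delta^\star)$. Let $d_k=\hat\Delta_k-\Delta^\star$.

Take $\eta=c_0(\eps+\norm{\theta^\star}+\norm{d_0})$, where $c_0$ is large in terms of $J$ and $\gamma$. By (R1) and Lemma~\ref{lem:start}, $\eta=\Ot(\eps)$. Suppose that $\norm{\hat\theta_j}\le\eta$ for all $j<k$. Then \eqref{eq:Xhat} and \eqref{eq:GS} give
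\[
\hat\theta_j-\theta^\star=Zd_j+\Ot(\eta^2)\quad(0\le j\le k),\qquad d_j=Td_{j-1}+\Ot(\eta^2)\quad(1\le j\le k),
\]
with constants that do not depend on $j$. Summing a geometric series,
\begin{equation}\label{eq:master}
\hat\theta_k=\theta^\star+ZT^kd_0+\Ot(\eps^2),
\end{equation}
with constants that do not depend on $k$. For $N\ge c\ell^c$ the remainder is at most $\eps$, so $\norm{\hat\theta_k}\le\eta$. By induction, \eqref{eq:master} holds for all $k$. This proves (a).

Now take $\delta=1/N$. By Lemma~\ref{lem:start} and \eqref{eq:iso}, $\sqrt N(\hat\Delta_0,s)$ has a joint normal limit. In this limit, $s$ has covariance $J$, $\hat\Delta_0$ has covariance $V_0\preccurlyeq I/(1-\gamma^2)$, and their cross-covariance is $[I\ 0]$. The cross-covariance of $\Delta^\star$ and $s$ is also $[I\ 0]$. Hence $\sqrt Nd_0$ is asymptotically independent of $\sqrt Ns$, and has covariance $V_0-(I-T)^{-1}\succcurlyeq0$. In particular it is bounded in probability, and (c) follows from \eqref{eq:master}. For fixed $k$ we obtain
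\begin{equation}\label{eq:Pk}
P_k=J^{-1}+ZT^k\big(V_0-(I-T)^{-1}\big)T^kZ^\top .
\end{equation}
Since $Z^\top JZ=I-T$,
\begin{align*}
\lambda_{\max}(JP_k)-1&=\lambda_{\max}\Big(T^k\big[(I-T)^{1/2}V_0(I-T)^{1/2}-I\big]T^k\Big)\\
&\le\frac{\lambda_{\max}\big(T^{2k}(\gamma^2I-T)\big)}{1-\gamma^2}\le\max_{0\le m\le\gamma^2}\frac{m^{2k}(\gamma^2-m)}{1-\gamma^2}.
\end{align*}
The maximum is attained at $m=2k\gamma^2/(2k+1)$ and equals $\Lambda_k(\gamma)-1$.
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$ and $k\ge0$. Let $u$ be an open-loop scalar AR(1) input with coefficient $\gamma$, and start with the projection. Over first-order SISO systems, the supremum of the ratio between the asymptotic variance of the pole estimated by pass $k$ and its CRLB is $\Lambda_k(\gamma)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(b). Let $u_t$ and $e_t$ have unit variance, and consider
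\[
y_t=bu_{t-1}+e_t-\alpha e_{t-1},\qquad b>0,\quad0\le\alpha<1.
\]
Here $A=0$, $A_c=\alpha$, and $x_t$ is proportional to $bu_{t-1}-\alpha e_{t-1}$. The pole is a nonzero multiple of the scalar $\Delta$. By \eqref{eq:Pk}, the ratio in question is $1+T^{2k}((1-T)V_0-1)$.

By \eqref{eq:projvar}, $V_0=\Sigma_x/\Sigma_{\bar x}$. By \eqref{eq:split}, $T$ is the squared correlation of $x_t$ with $\sum_{l\ge0}\alpha^lu_{t+l}$. This sum has variance $(1+\alpha\gamma)/((1-\alpha^2)(1-\alpha\gamma))$, and its covariance with $u_{t-1}$ is $\gamma/(1-\alpha\gamma)$. Hence
\[
V_0=\frac{b^2+\alpha^2}{b^2(1-\gamma^2)+\alpha^2},\qquad T=\frac{b^2}{b^2+\alpha^2}\,m_\alpha,\qquad m_\alpha=\frac{\gamma^2(1-\alpha^2)}{1-\alpha^2\gamma^2}.
\]
As $b\to\infty$, the ratio tends to $1+m_\alpha^{2k}(\gamma^2-m_\alpha)/(1-\gamma^2)$. The claim follows because $m_\alpha$ takes every value in $(0,\gamma^2]$.
\end{proof}

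Three consequences of these theorems are worth noting.
\begin{enumerate}
\item In open loop the guarantee can be computed before the experiment, since it depends only on the input spectrum. For $\gamma=0.9$, the losses of passes $0,1,2,3$ are at most $5.27$, $1.42$, $1.16$ and $1.07$, for every system. For $\gamma=0$ no repetition is needed.
\item Existing finite sample bounds deteriorate as $\sigma_n(\Gamma L)\to0$ \cite{He24,He25}. To first order, the CRLB deteriorates at the same rate as the true error of our algorithm. Only the collinearity studied in \cite{CPill} separates the two.
\item For $\gamma>0$, after $\log N/(4\log(1/\gamma))$ passes the estimate equals $\theta^\star$ up to $\Ot(1/N)$.
\end{enumerate}

\section{The Price of Enforcing Causality Row by Row}\label{sec:parsim}

We now compare PARSIM with the projection in open loop. To make the comparison independent of tuning, we allow general weights and general rules for extracting $(A,C)$. We also allow any $f\le p$ for which $\Gamma^\up$ has rank $n$.

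\begin{definition}\label{def:range}
A \emph{range-space estimator} applies Step 2 to $\hat M$, with any weights that satisfy the conditions of Lemma~\ref{lem:svd} for $\eta=\eps$. It then computes $(\hat A,\hat C)$ from the range of $\hat\Gamma$ by a rule with two properties.
\begin{enumerate}
\item There is a deterministic linear map $\mathcal R=\Ot(1)$ such that the range of $\Gamma+\tilde\Gamma$, with $\tilde\Gamma=\Ot(\eps)$, gives $\hat\Delta=\mathcal R\tilde\Gamma+\Ot(\eps^2)$.
\item If $\dot\Gamma$ and $\dot\Delta$ are the derivatives of $\Gamma$ and $\Delta$ in a direction $(\dot A,\dot C)$, then $\mathcal R\dot\Gamma=\dot\Delta$.
\end{enumerate}
\end{definition}

The second property says that exact observability matrices are realized correctly, to first order. Weighted and unweighted shift invariance both qualify, since to first order they give $\hat C-C=\tilde\Gamma_0$ and $\hat A-A=\Gamma^\sharp(\tilde\Gamma^\dn-\tilde\Gamma^\up A)$ for a left inverse $\Gamma^\sharp$ of $\Gamma^\up$. So the class contains Steps 2--3 and the estimator of $(A,C)$ in \cite{He24}.

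The proof below shows that every such estimator has an expansion $\hat\Delta=\EN[g_t^{N\top}e_t]+\Ot(\eps^2)$, with $g^N$ admissible and matrix-valued. Let $P^N$ be $N$ times the covariance of the linear term. We define the loss for $(A,C)$ as $\liminf_N\lambda_{\max}([(J^{-1})_{11}]^{-1}P^N)$. When $g^N$ converges, this is the earlier notion of loss, restricted to functions of $(A,C)$. We call $u$ \emph{Markov} if $\E[u_t\mid u_s,\,s<t]$ depends only on $u_{t-1}$.

\begin{theorem}\label{thm:parsim}
Fix an open-loop input as in Assumption~\ref{as:1}.
\begin{enumerate}
\item[(a)] If $u$ is Markov, in particular if it is white, then for every system the range-space estimators built on PARSIM and on the projection, with the same $R$ and $\mathcal R$, differ by $\Ot(1/N)$.
\item[(b)] If $u$ is not Markov, there are a constant $c_u>0$ and systems $\mathcal S_\kappa$, $\kappa>0$, which share the same $A$, $A_c$, $B$, $C$ and $\Omega$, such that every range-space estimator built on PARSIM has loss at least $c_u\kappa^2$ on $\mathcal S_\kappa$. Pass $0$ with the projection has loss at most $1/(1-\gamma^2)$ on all of them.
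\end{enumerate}
\end{theorem}

\begin{proof}
Let $V$ be as in Lemma~\ref{lem:svd}, and let $\varphi_{i,t}$ stack $z_t,u_t,\dots,u_{t+i}$. Put $\xi_{i,t}=[V^\top\ 0]\,\Sigma_{\varphi_i}^{-1}\varphi_{i,t}$. This is the unique linear function of $\varphi_{i,t}$ such that
\begin{equation}\label{eq:dual}
\E[z_t\xi_{i,t}^\top]=V,\qquad\E[u_{t+j}\xi_{i,t}^\top]=0\quad(0\le j\le i).
\end{equation}
By \eqref{eq:ext}, (R1) and Lemma~\ref{lem:svd}, block $i$ of $\tilde\Gamma$ for PARSIM is
\begin{equation}\label{eq:rows}
\tilde\Gamma_i=\EN[(H_fe_t^+)_i\,\xi_{i,t}^\top]+\Ot(\eps^2).
\end{equation}
For the projection the same formula holds with $\xi_{f-1,t}$ in every row. Together with (R2), this gives the expansion announced above.

(a) Let $w_t$ be the innovation of $u$. If $u$ is Markov, then $u_{t+j}$ is a linear function of $u_t$ and $w_{t+1},\dots,w_{t+j}$. These innovations are independent of $\varphi_{0,t}$. So $\xi_{0,t}$ satisfies \eqref{eq:dual} for every $i$, and all the $\xi_{i,t}$ coincide.

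(b) \emph{The systems.} The one-step predictor of $u$ is a stable rational filter. Take a minimal realization
\[
\zeta_{t+1}=A_u\zeta_t+B_uu_t,\qquad u_t=C_u\zeta_t+w_t.
\]
Since $u$ is not Markov, $C_uA_u\ne0$. Let $\mathcal S_\kappa$ have the state $x_t=(\zeta_t,\nu_t)$ with $\nu_t$ scalar, noise covariance $\Omega=I$, and
\[
\nu_{t+1}=\kappa e_t^{(1)},\qquad y_t^{(1)}=e_t^{(1)},\qquad y_t^{(2)}=\nu_t+e_t^{(2)},\qquad y_t^{(3)}=\zeta_t+e_t^{(3)}.
\]
Thus the first output measures a disturbance that enters the second output one step later. The system is minimal. Since $KC=0$, we have $A_c=A=\operatorname{diag}(A_u,0)$. Since $AK=0$,
\[
(H_fe_t^+)_0=e_t,\qquad(H_fe_t^+)_i=e_{t+i}+\kappa\,\iota\,e^{(1)}_{t+i-1}\quad(i\ge1),
\]
where $\iota$ is the second unit vector.

\emph{One component of the error.} Let $\tau=\EN[w_{t+1}e_t^{(1)}]$, so that $N\Cov(\tau)=\Sigma_w$. After the time shifts allowed by (R2), we regress the linear term of \eqref{eq:rows} on $\tau$, using \eqref{eq:iso}. The term with $e_{t+i}$ contributes nothing, because $w_{t+i+1}$ is independent of $\xi_{i,t}$.

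For the other term we need $\E[w_{t+i}\xi_{i,t}^\top]$. The sum $w_{t+i}+C_uA_u^i\zeta_t$ is a linear function of $u_t,\dots,u_{t+i}$. Also $\E[x_t\xi_{i,t}^\top]=LV+\Ot(\eps^2)=I+\Ot(\eps^2)$. So \eqref{eq:dual} gives, for every choice of weights,
\[
\E[w_{t+i}\xi_{i,t}^\top]=-C_uA_u^i[I\ 0]+\Ot(\eps^2).
\]
Put $a^\top=-\kappa\,\tau^\top\Sigma_w^{-1}C_uA_u$. Up to $\Ot(\eps^2)\norm\tau$, the regression of $\tilde\Gamma_0$ on $\tau$ is zero, and that of $\tilde\Gamma_i$ is $\iota\,a^\top A_u^{i-1}[I\ 0]$ for $i\ge1$. This is exactly the derivative of $\Gamma$ in the direction
\begin{equation}\label{eq:dir}
\dot A=\begin{bmatrix}0&0\\a^\top&0\end{bmatrix},\qquad\dot C=0.
\end{equation}
Indeed $A\dot A=0$, so the derivative of $CA^i$ is $C\dot AA^{i-1}$. By the second property in Definition~\ref{def:range}, the regression of the linear term of $\hat\Delta$ on $\tau$ is, up to a negligible error, the corresponding $\dot\Delta$. Hence $P^N\succcurlyeq N\Cov(\dot\Delta)-o(1)I$.

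\emph{Its size relative to the CRLB.} By the Schur complement formula, $\dot\Delta^\top[(J^{-1})_{11}]^{-1}\dot\Delta$ is the minimum of $\E\norm{\dot y_t}^2$ in \eqref{eq:grad} over $(\dot B,\dot K)$. For the direction \eqref{eq:dir}, the second entry of $\dot y_{t+1}$ is $a^\top\zeta_t$ plus a linear function of $v_t$. By \eqref{eq:angle}, the minimum is at least $(1-\gamma^2)a^\top\Sigma_\zeta a$. Averaging over $\tau$,
\[
\liminf_N\tr\big([(J^{-1})_{11}]^{-1}P^N\big)\ge\kappa^2(1-\gamma^2)\tr\big(\Sigma_w^{-1}C_uA_u\Sigma_\zeta A_u^\top C_u^\top\big).
\]
The last trace is positive, since $\Sigma_\zeta\succ0$ and $C_uA_u\neq0$. Dividing by $\dim\Delta=nn_y$ gives the lower bound on the loss. The bound for the projection is Theorem~\ref{thm:main}(b).
\end{proof}

\begin{remark}
For $u_t=\gamma u_{t-2}+w_t$, the system has three states and four outputs, and the proof gives a loss of at least $\kappa^2\gamma^2/12$. With $\gamma=0.1$, the projection is within $1.1\%$ of the CRLB on every system, while the loss of PARSIM is unbounded.
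\end{remark}

\begin{remark}
The effect lies in the correlation between block rows, so a row-by-row variance comparison cannot detect it. The projection uses the same regressors in all rows. The spurious correlation $\tau$ then enters both $\hat A$ and $\hat C$, and its large part cancels in the combination $\dot A-K\dot C$ of \eqref{eq:grad}. PARSIM removes $\tau$ from $\hat C$ but not from $\hat A$, and the cancellation is lost.
\end{remark}

\section{Discussion and Future Work}\label{sec:disc}

The three treatments of the future inputs use increasing amounts of the structure of $G_f$, but their guarantees are not ordered in the same way. Using no structure costs at most a factor $1/(1-\gamma^2)$. Using triangularity one row at a time can cost an arbitrarily large factor. Using the full structure, by repeated subtraction, attains the CRLB. The following points remain open.
\begin{enumerate}
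\item \emph{Constants.} The factor $\Lambda_k(\gamma)$ and the contraction rate $\gamma^2$ depend only on $\gamma$. The burn-in time and the remainder in Theorem~\ref{thm:main}(a) also depend on the system, and we have not made this dependence explicit. In closed loop, $\gamma$ itself depends on the plant and the controller.
\item \emph{Stability.} We assumed $\rho(A)<1$, whereas \cite{He24} allows $\rho(A)=1$. Marginally stable systems, and unstable plants under stabilizing feedback, are not covered.
\item \emph{Other variants.} Theorem~\ref{thm:main} concerns the realization in Steps 3--4, and it gives exact efficiency for $\gamma>0$ only with a growing number of passes. Theorem~\ref{thm:parsim} concerns realizations from the range of $\hat\Gamma$. It does not address realizations from an estimated state sequence \cite{He25} or the weighted least-squares PARSIM of \cite{WLS}. The splitting \eqref{eq:split} is a natural tool for finding their worst-case losses.
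\end{enumerate}

\end{document}
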